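# Ranking from Stochastic Pairwise Preferences: Games Need Linearly Many Parameters Where Losses Need Quadratically Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We study methods that rank $n$ items from randomly sampled, possibly cyclic, pairwise comparisons. Rank Centrality, maximal lotteries and entropy-regularized Nash policies can each be obtained from a convex–concave game with $2(n-1)$ parameters. We ask whether a loss of similar dimension, averaged over single comparisons, can replace the game. We show that it cannot.

Our first results cover *tame* losses, convex or not. These include every loss given by a finite formula in arithmetic operations, exp, log and max. The least dimension of a tame loss that exactly recovers the Rank Centrality scores, or the regularized Nash policy, is $\binom n2$. For nondegenerate maximal lotteries with a given support of size $s$, it is $(s^2-1)/4$. Recovering only the top item, with a tame decoder, still needs $\Omega(n^2)$ dimensions.

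For convex losses we need no tameness: approximating the maximal lottery within a sufficiently small error, depending only on $n$, needs $\Omega(n^2)$ dimensions. The proofs rest on a real-eigenvalue condition that persists when auxiliary parameters are added.

## 1. Introduction

Rajkumar, Ghoshal, Lim and Agarwal (2015) showed that standard ranking algorithms can misplace natural winners when preferences contain cycles. They gave algorithms that rank the Condorcet winner, top cycle, Copeland set or Markov set first. These algorithms start from an estimate of the whole preference matrix.

A learning system would usually prefer to fit about one number per item. It can do this in two ways.

- **Minimize a loss.** This is how Borda scores and Bradley–Terry–Luce (BTL) reward models are fitted.
- **Solve a game.** This is the approach of Nash learning (Dudík et al., 2015; Munos et al., 2024). Without regularization it yields a maximal lottery, which selects the Condorcet winner when there is one and is always supported on the top cycle.

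Is the game necessary? One might hope that a well-designed loss, perhaps non-convex and with auxiliary parameters, would give the same output. We prove that such a loss needs a constant fraction of the parameters of the whole preference matrix, and sometimes all of them.

| Target | Dimension sufficient for a game | Least dimension of a tame loss: scores | Lower bound for a tame loss and decoder: top item |
|---|---|---|---|
| Rank Centrality | $2(n-1)$ | $\binom n2$ | $n^2/4-O(n)$ |
| Regularized Nash policy | $2(n-1)$ | $\binom n2$ | $n^2/4-O(n)$ |
| Maximal lottery | $2(n-1)$ | $(s^2-1)/4$ (nondegenerate, given support of size $s$) | $n^2/8-O(n)$ |

The standard lower bound, based on flats in level sets, gives at most $n-1$ for these targets.

**Organization.** Section 2 gives definitions and Section 3 discusses earlier work. Section 4 describes the games. Section 5 treats tame losses and Section 6 treats arbitrary convex losses. All proofs are in the appendix.

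## 2. Preliminaries and Background

Let $n\ge3$ and $N=\binom n2$. Let $p_{ij}\in(0,1)$ be the probability that $j$ is preferred to $i$. The *margin matrix* $A$ has entries $a_{ij}=p_{ji}-p_{ij}$. It is skew-symmetric and ranges over an open cube $\mathcal A\cong(-1,1)^N$.

One observation compares a uniformly random pair. If $i$ beats $j$, we record $Y=N(e_ie_j^\top-e_je_i^\top)$, so that $\mathbb EY=A$. We write $\Delta_n$ for the probability simplex.

**Definition 1 (Targets).**

(i) The *Rank Centrality (RC) scores* (Negahban et al., 2012) form the stationary distribution of the chain that moves from $i$ to $j\ne i$ with probability $p_{ij}/n$. Equivalently, $\theta\in\Delta_n$ solves
$$Z^{\rm RC}_i(\theta,A):=1-n\theta_i+\sum_j a_{ij}(\theta_i+\theta_j)=0\quad\text{for all }i.$$

(ii) The *exploitability* of $x\in\Delta_n$ is $\max_i(Ax)_i$. A *maximal lottery* (Fishburn, 1984) is an $x$ with exploitability zero.

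(iii) For $\tau>0$, the *regularized Nash policy* is the unique positive $\theta\in\Delta_n$ for which $A\theta-\tau\log\theta$ is a multiple of $\mathbf 1$.

For $S\subseteq[n]$ of odd size $s$, let $\Omega_S$ be the set of $A\in\mathcal A$ such that:

- the submatrix $A_S$ has rank $s-1$;
- its kernel contains a lottery $x$ that is positive on $S$;
- $(Ax)_j<0$ for $j\notin S$.

This set is open and nonempty. On it, $x$ is the unique maximal lottery, by complementary slackness. By strict complementarity, the sets $\Omega_S$ contain every $A$ whose principal minors of even order are nonzero, and hence almost every $A$.

**Definition 2 (Losses).** A *loss* is a function $\psi(Y,u)\in[0,\infty)$ of one observation and a parameter $u\in\mathcal U$, together with a decoder $\mathrm{pred}$ on $\mathcal U$. Its risk is $R(A,u)=\mathbb E\psi(Y,u)$.

- It *recovers* $\theta$ at $A$ if $\mathrm{pred}(u_k)\to\theta(A)$ along every minimizing sequence $(u_k)$ of $R(A,\cdot)$.
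- It *finds an item of* $W\subseteq[n]$ at $A$ if $\mathrm{pred}$ takes values in $[n]$ and
$$\inf_{u:\ \mathrm{pred}(u)\notin W}R(A,u)>\inf_uR(A,u).$$

The second condition is the usual definition of calibration.

**Definition 3 (Tameness and dimension).** Fix an o-minimal expansion of the real field. A set or function is *tame* if it is definable in it. A loss is tame if $\mathcal U$ and $\psi$ are, and its dimension is then $\dim\mathcal U$. A loss is *convex of dimension $d$* if $\mathcal U\subseteq\mathbb R^d$ is convex and each $\psi(Y,\cdot)$ is convex.

By Wilkie (1996), tameness covers all finite formulas built from real constants, arithmetic, exp, log, max and case distinctions. Examples are the squared, hinge and logistic losses, also when composed with a finite ReLU or sigmoid network. Tame losses need not be convex or continuous.

## 3. Related Work and Existing Results

Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021) bound the dimension $d$ of a convex loss by showing that an optimal parameter stays optimal on a flat of codimension $d$. Recent bounds, such as Zhang's (2026) for the F1 loss, use this method. Frongillo and Kash (2021) study the related notion of elicitation complexity. For our targets, each output remains correct on a flat of codimension at most $n-1$, so counting flats cannot separate losses from games.

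Symmetry of second derivatives is a known obstruction when the parameter of the loss is the target itself. This underlies Osband's principle (Osband, 1985; Fissler and Ziegel, 2016) and Barnard's (1993) observation that temporal-difference learning is not a gradient method. We quantify how many auxiliary parameters are needed to remove the obstruction. Our geometric starting point is the classical fact that a function with degenerate Hessian is affine along flats (Hartman and Nirenberg, 1959).

Ge et al. (2024) and Hollender and Kraiczy (2026) study which voting axioms are met by losses applied to reward differences. We impose no such form on the loss. Casalaina-Martin et al. (2017) show that losses of several independent observations can have much smaller dimension, so our restriction to one observation matters.

## 4. Recovery by Games

**Proposition 4.** Each target in Definition 1 is the set of optimal strategies of one player in a convex–concave game. The payoff is an expectation over one observation, and each player has $n-1$ parameters.

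Borda scores need no game: the loss $\|u-Y\mathbf 1\|^2$ on $\mathbf 1^\perp$ recovers $A\mathbf 1$. The following example shows why RC is different.

**Example 1.** Let $n=3$. The matrices with given Borda scores form parallel lines in $\mathcal A$. The matrices with given RC scores also form lines, but these lines twist around the line of uniform scores. We will show that the lines on which a tame loss has a fixed minimizer cannot twist in this way. So RC needs three parameters, although its output has only two.

## 5. Lower Bounds for Tame Losses

**Theorem 5 (Recovering scores).** Let $\Omega\subseteq\mathcal A$ be nonempty and open. The least dimension of a tame loss that recovers the target at every $A\in\Omega$ is:

(i) $\binom n2$ for the regularized Nash policy, for every $\tau>0$;

(ii) $\binom n2$ for the RC scores, provided $\Omega$ meets a certain neighborhood $\mathcal N$ of $A=0$ (in particular, for $\Omega=\mathcal A$);

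(iii) $(s^2-1)/4$ for the maximal lottery, provided $\Omega\subseteq\Omega_S$ with $|S|=s\ge3$.

The decoder in Theorem 5 is arbitrary. The set $\Omega$ can be arbitrarily small, so the bounds do not come from ties.

**Theorem 6 (Recovering a winner at the top).** Consider a tame loss of dimension $d$ with a tame decoder.

(i) If it finds an item of largest RC score on a dense subset of $\mathcal A$, then $d\ge(n^2-7n+4)/4$. The same holds for the regularized Nash policy.

(ii) If it finds a most likely item of the maximal lottery on a dense subset of $\bigcup_S\Omega_S$, then $d\ge n^2/8-O(n)$.

(iii) If at every $A\in\mathcal A$, ties included, it finds an item in the support of some maximal lottery, then $d\ge n^2/16-O(n)$.

The method also applies outside ranking. In *policy evaluation* with $m$ states and discount $\gamma\in(0,1)$, one observation consists of a uniformly random state, its successor and a reward in $\{0,1\}$. The target is the value function $(I-\gamma T)^{-1}r$, where $T$ is the transition matrix and $r$ is the vector of mean rewards.

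**Theorem 7.** On every nonempty open set of such observation laws, the least dimension of a tame loss that recovers the value function is $m(m+1)/2$.

## 6. A Lower Bound for All Convex Losses

For convex losses and maximal lotteries, we can drop both tameness and exact recovery. Call a loss *$\varepsilon$-accurate* if its decoder outputs lotteries and, for every $A\in\mathcal A$ and every minimizing sequence, the limit superior of their exploitability is at most $\varepsilon$.

**Theorem 8.** Let $s$ be the largest odd integer not exceeding $n$. There is $\varepsilon_n>0$, depending only on $n$, such that every $\varepsilon_n$-accurate convex loss has dimension at least $(s^2-1)/4$.

## 7. Conclusion

For these ranking methods, solving a game is quadratically more economical than minimizing a tame loss. For maximal lotteries, the same holds against all convex losses.

Two quantitative questions remain. We have not determined the optimal constants in Theorem 6. Our proof also gives no explicit value of $\varepsilon_n$, so it does not determine the dimension needed for moderate accuracy.

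---

# Appendix

## A. Supplement to Section 2 (Preliminaries and Background)

We use the following standard facts (van den Dries, 1998).

- First-order definitions preserve tameness, and a tame family of nonempty sets has a tame selection.
- Tame images and closures do not increase dimension.
- A nonempty tame set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. The boundary of a tame subset of $\mathbb R^k$ has dimension less than $k$.
- For each finite $k$, a tame function on an open set is $C^k$ on a dense open tame subset.

The auxiliary results hold for any finite-valued observation whose law is affine in a parameter $p$, where $p$ ranges over an open box in a Euclidean space. Codimensions refer to that space.

Put $F(p)=-\inf_uR(p,u)$, a finite convex function, and $\mathrm{reg}(p,u)=R(p,u)+F(p)\ge0$. Since $R$ is affine in $p$,
$$\mathrm{reg}(p+w,u)+\mathrm{reg}(p-w,u)=2\,\mathrm{reg}(p,u)+H_p(w),\tag{1}$$
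where $H_p(w)=F(p+w)+F(p-w)-2F(p)$. So if $H_p(w)=0$, every minimizing sequence at $p$ is also minimizing at $p\pm w$.

## B. Supplement to Section 4 (Recovery by Games)

**Proof of Proposition 4.** For maximal lotteries, let $x\in\Delta_n$ maximize and $x'\in\Delta_n$ minimize $\mathbb E[x^\top Yx']=x^\top Ax'$. The value is zero, so the optimal $x$ are those with $Ax\le0$.

For the regularized policy, add $-\tau\sum_i x_i\log x_i+\tau\sum_i x_i'\log x_i'$. The saddle point is unique, symmetric and interior. Its first-order condition is Definition 1(iii).

For RC, let $\theta\in\Delta_n$ minimize, and $\lambda$ in the unit ball of $\mathbf 1^\perp$ maximize, $\mathbb E[\lambda^\top Z^{\rm RC}(\theta,Y)]$. The optimal $\theta$ minimizes $\|Z^{\rm RC}(\theta,A)\|$. ∎

## C. Proofs of Results in Sections 5–6

A tame loss of small dimension makes $F$ affine along large flats. Convexity of $F$ then forces the motion of neighboring flats to have real eigenvalues. The level sets of our targets instead rotate, in quadratically many independent directions. Theorem 5 compares the two motions directly. Theorem 6 detects the rotation in the curvature of a decision boundary. Theorem 8 first converts a convex loss into a query algorithm, which can be taken to be tame.

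### C.1. Auxiliary Results Needed for Proofs of Theorems 5 and 7

**Lemma 9.** For a tame loss of dimension $d$, the function $F$ is $C^2$ on a dense open set, and there $\operatorname{rank}\nabla^2F\le d$.

*Proof.* $F$ is tame, which gives the first claim. Let $F$ be differentiable at $p$ and let $(u_k)$ be minimizing there. The affine functions $-R(\cdot,u_k)$ lie below $F$, and their values at $p$ tend to $F(p)$. Hence their slopes are bounded, and every limit point of the slopes equals $\nabla F(p)$.

So $\nabla F$ takes values in the closure of a tame image of $\mathcal U$, which has dimension at most $d$. The rank bound follows. ∎

**Lemma 10.** Let $F$ be convex and $C^2$, with Hessian of constant rank $r$ on an open set $O$. Let $p\in O$ and $K=\ker\nabla^2F(p)$. Choose affine coordinates $(z,v)\in K\times\mathbb R^r$ centered at $p$ in which $\nabla^2F(p)=\mathrm{diag}(0,I)$.

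(i) Near $p$, the variables $z$ and $\xi=\nabla_vF$ are $C^1$ coordinates, and $\nabla F$ depends only on $\xi$.

(ii) There are symmetric matrices $S_z$, linear in $z$, with the following property. Whenever the segment from $p$ to $(z,0)$ lies in $O$, the gradient is constant on it and
$$\nabla^2F(z,0)=\mathrm{diag}\big(0,(I+S_z)^{-1}\big).$$

*Proof.* The inverse function theorem gives the coordinates. Put $\varphi(z,\xi)=\xi^\top v-F(z,v)$. Then $\nabla_\xi\varphi=v$ and $\nabla_z\varphi=-\nabla_zF$, so $\varphi$ is $C^2$. Moreover,
$$\varphi_{\xi\xi}=F_{vv}^{-1},\qquad \varphi_{zz}=-(F_{zz}-F_{zv}F_{vv}^{-1}F_{vz})=0,$$
where the last equality holds because the rank is $r$. Thus $\varphi$ is locally affine in $z$, which gives (i).

At $\xi=\xi(p)$, the vector $v$ is affine in $z$. Its derivative at $z=0$ is $-F_{vv}^{-1}F_{vz}=0$, so $v=0$ for all small $z$. Since $\varphi_{\xi\xi}$ is symmetric and affine in $z$, (ii) holds locally.

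To extend (ii) along a segment, suppose it holds before some point. By continuity and constant rank, the Hessian at that point has kernel $K$. The local statement there shows that the gradient stays constant, and $F_{vv}^{-1}$ stays affine, beyond it. ∎

Call a smooth target $\theta(p)\in\mathbb R^m$ *regular* if it solves $Z(\theta,p)=0$, where $Z$ is smooth, $\mathbb R^m$-valued and affine in $p$, and at each point $(\theta(p),p)$:

- $J=D_\theta Z$ is invertible;
- $\rho=D_pZ$ is onto.

Define matrices $J_w$ and $B_w$, linear in the direction $w$, by
$$D_\theta Z(\theta(p),p+w)=J+J_w,\qquad B_w=J_wJ^{-1}.$$
If $w\in\ker\rho$, then $\theta$ and $\rho$ are constant along $p+tw$ for small $t$, and
$$D\theta(p+tw)=-J^{-1}(I+tB_w)^{-1}\rho.\tag{2}$$

**Theorem 11.** Suppose a tame loss of dimension $d$ recovers a regular target on a nonempty open set. Then at some point of that set there is a subspace $K\subseteq\ker\rho$, of codimension at most $d$, on which every $B_z$ is diagonalizable over $\mathbb R$.

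*Proof.* By Lemma 9, we may restrict to an open set where $F$ is $C^2$ with constant Hessian rank $r\le d$. By Lemma 10(ii) and (1), $D\theta$ vanishes on the kernel of the Hessian at every point.

Fix $p$ and use the coordinates of Lemma 10. Then $K\subseteq\ker\rho$, and locally $\theta=f(\xi)$ for a $C^1$ function $f$. Let $\rho_0$ be the restriction of $\rho$ to the $v$-coordinates. It is onto.

Computing $D_v\theta(z,0)$ in two ways gives
$$Df\,(I+S_z)^{-1}=-J^{-1}(I+B_z)^{-1}\rho_0 ,$$
where $Df$ is evaluated at $\xi(p)$. Setting $z=0$ gives $Df=-J^{-1}\rho_0$. Hence
$$B_z\rho_0=\rho_0S_z .$$
The symmetric matrix $S_z$ has a real eigenbasis. The nonzero images of its vectors under $\rho_0$ are real eigenvectors of $B_z$, and they span $\mathbb R^m$. ∎

We next compute $B_w$ for our targets. We identify both $\{\theta:\sum_i\theta_i=1\}$ and $\mathbf 1^\perp$ isometrically with $\mathbb R^{n-1}$.

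**Lemma 12.**

(i) The regularized Nash policy is regular everywhere. For nonzero $E\in\ker\rho$, the matrix $B_E$ is not diagonalizable over $\mathbb R$.

(ii) Both RC and the regularized policy are regular on a neighborhood $\mathcal N$ of $0$ on which $\operatorname{tr}(B_E^2)<0$ for all nonzero $E\in\ker\rho$. At $A=0$, the set $\{B_E:E\in\ker\rho\}$ consists of all skew-symmetric maps of $\mathbf 1^\perp$.

(iii) On $\Omega_S$, the maximal lottery is regular in suitable coordinates, with $m=s-1$. Every subspace of $\ker\rho$ on which all $B_w$ have only real eigenvalues has codimension at least $(s^2-1)/4$.

*Proof.* (i) Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and take $Z=\Pi(A\theta-\tau\log\theta)$. For nonzero $v\in\mathbf 1^\perp$,
$$v^\top Jv=-\tau\sum_iv_i^2/\theta_i<0,$$
so $J$ is invertible. As $E$ ranges over skew-symmetric matrices, $E\theta$ ranges over $\theta^\perp$, which $\Pi$ maps bijectively to $\mathbf 1^\perp$. So $\rho$ is onto, with kernel $\{E:E\theta=0\}$.

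We have $J_E=\Pi E$ on $\mathbf 1^\perp$. A real eigenvalue $\lambda$ of $B_E$ gives a nonzero real $v\in\mathbf 1^\perp$ with $\Pi Ev=\lambda Jv$. Multiplying by $v^\top$ gives $\lambda=0$.

So if $B_E$ is diagonalizable over $\mathbb R$, it is zero, and the form $E$ vanishes on $\mathbf 1^\perp\times\mathbf 1^\perp$. Together with $E\theta=0$, this gives $E=0$.

(ii) At $A=0$ both targets equal $\mathbf 1/n$. For RC, $J=-nI$ and $\rho(E)=\frac2nE\mathbf 1$, which is onto. When $E\mathbf 1=0$, we get $B_E=-E/n$ for RC and $B_E=-E/(\tau n)$ for the regularized policy. This proves the claims at $0$. Regularity is an open condition and $\ker\rho$ varies continuously, so the form $\operatorname{tr}(B_E^2)$ stays negative definite nearby.

(iii) Let $S=[s]$ with $s=2k+1$. Write
$$A_S=\begin{pmatrix}A'&b\\-b^\top&0\end{pmatrix},$$
and rescale the lottery to $(\theta,1)$. Then $Z:=A'\theta+b=0$. If $A'v=0$, then $b^\top v=0$, so $(v,0)\in\ker A_S$ and $v=0$. Thus $J=A'$ is invertible.

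Varying $b$ shows that $\rho$ is onto. It also shows that every skew-symmetric perturbation $E$ of $A'$ extends linearly to an element of $\ker\rho$, whose matrix is $B=EA'^{-1}$.

Write $A'=GJ_0G^\top$ with $J_0=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. Consider the perturbations
$$E=G\begin{pmatrix}X&X'\\X'&-X\end{pmatrix}G^\top,\qquad X,X'\text{ skew-symmetric of size }k.$$
The middle matrix is skew-symmetric and anticommutes with $J_0$. Hence $G^{-1}BG$ is skew-symmetric, and $B$ has a non-real eigenvalue unless $E=0$.

These perturbations give a $k(k-1)$-dimensional subspace of $\ker\rho$ that meets the given subspace trivially. The codimension is therefore at least $2k+k(k-1)=(s^2-1)/4$. ∎

### C.2. Proof of Theorem 5

The lower bounds follow from Theorem 11 and Lemma 12. In (i), and in (ii) after restricting to $\Omega\cap\mathcal N$, the subspace $K$ must be zero.

The loss $\|u-Y\|_F^2$ on skew-symmetric matrices recovers $A$. This gives the upper bounds in (i) and (ii).

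For (iii) we use the polar factor. Let $M=\sum_{l=1}^m\sigma_la_lb_l^\top$ be a singular value decomposition with all $\sigma_l>0$. Among matrices $U$ with $\|U\|_{\rm op}\le1$ and $\|U\|_F^2=m$, the inner product $\langle U,M\rangle$ has the unique maximizer $\sum_la_lb_l^\top$. This matrix has the same kernel as $M$, and it is skew-symmetric when $M$ is.

Let $\mathcal U$ consist of the skew-symmetric $s\times s$ matrices with singular values $1,\dots,1,0$. This compact semialgebraic set is one orbit of $O(s)$, with stabilizer $U(k)\times\{\pm1\}$. Its dimension is $k(2k+1)-k^2=(s^2-1)/4$.

Use the loss $C-\langle U,Y_S\rangle$, with $C$ large enough to make it nonnegative. Decode $U$ as its kernel vector, normalized to sum to one, whenever this is possible. Every minimizing sequence converges to the polar factor of $A_S$, where the decoder is continuous and correct. ∎

### C.3. Proof of Theorem 7

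Take $Z=J\theta-r$ with $J=I-\gamma T$. Varying $r$ shows that $\rho$ is onto. Perturbations of $T$ are arbitrary matrices with zero row sums, and $J\mathbf 1=(1-\gamma)\mathbf 1$. So as $w$ ranges over $\ker\rho$, the matrix $B_w$ ranges over all $B$ with $B\mathbf 1=0$.

Among these, the matrices whose compression to $\mathbf 1^\perp$ is skew-symmetric form a space of dimension $(m-1)+\binom{m-1}2=\binom m2$. Their eigenvalues are purely imaginary, so only the zero matrix among them is diagonalizable over $\mathbb R$. Theorem 11 gives $d\ge m+\binom m2=m(m+1)/2$.

For the upper bound, the matrix $M=[J\mid-r]$ is the expectation of a statistic of one observation, and its kernel is spanned by $(\theta,1)$. Use the polar-factor loss on $\{U\in\mathbb R^{m\times(m+1)}:UU^\top=I\}$, which has dimension $m(m+1)/2$. ∎

### C.4. Auxiliary Results Needed for Proof of Theorem 6

Let $Q$ be an open box. A *collar* in $Q\times(0,1)$ is a set $Q'\times(0,\epsilon_0)$, where $Q'$ is a nonempty open sub-box.

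**Lemma 13.**

(i) In any finite tame partition of $Q\times(0,1)$, some part contains a collar.

(ii) Let $f(x,\epsilon)$ be tame and tend to $0$ pointwise as $\epsilon\to0$. Then on some sub-box, $f$ and its first two $x$-derivatives tend to $0$ locally uniformly.

*Proof.* (i) Let $X$ be the union of the boundaries of the parts within $Q\times(0,1)$. Then $\dim X\le\dim Q$, so $\overline X\setminus X$ cannot contain $Q\times\{0\}$. Some collar therefore avoids $X$. Being connected, it lies in one part.

(ii) By (i), on some collar $f$ is $C^3$ and each partial derivative of order at most three has constant sign. Thus $f(\cdot,\epsilon)$ is convex or concave along each coordinate line. If differentiable convex functions on an open interval tend to zero, so do their derivatives. Hence the first $x$-derivatives tend to zero pointwise. Applying the same argument to them handles the second derivatives. All these functions are monotone in $\epsilon$, so Dini's theorem gives local uniformity. ∎

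For a regular target, let $h(p)=c^\top\theta(p)+c_0$ with $c\neq0$. At each point put
$$g=J^{-\top}c,\qquad \mathcal D=\{\alpha\in\mathbb R^m:\ g^\top B_v\alpha=0\text{ for all }v\in\ker\rho\}.$$
Since $Dh=-g^\top\rho\ne0$, the set $\Sigma=\{h=0\}$ is a smooth hypersurface.

**Theorem 14.** Partition the parameter set of a tame loss of dimension $d$ into nonempty tame sets $\mathcal U^+$ and $\mathcal U^-$. Put $F^\pm=-\inf_{\mathcal U^\pm}R$ and $\Phi=F^+-F^-$. Suppose that on a neighborhood of a point of $\Sigma$ we have $\dim\mathcal D\le1$, and that $h\Phi>0$ on a dense subset of it.

Then at some point of this neighborhood there is a subspace $K\subseteq\ker\rho$, of codimension at most $2d+3m+1$, on which every $B_w$ has only real eigenvalues.

*Proof.* **Step 1: approximate $\Sigma$ by level sets of $\Phi$.** Choose local affine coordinates $p=(x,y)$, with $y$ scalar, in which $\partial_yh>0$ and $\Sigma$ is a graph $y=\chi_0(x)$. By continuity, $\Phi=0$ on $\Sigma$, and locally $\Sigma=\overline{\{\Phi>0\}}\cap\overline{\{\Phi<0\}}$. So $\chi_0$ is tame.

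Apply Lemma 13(i) in the variables $(x,y-\chi_0(x))$. With Lemma 9, we obtain an open collar $O$ above $\Sigma$ on which both $F^\pm$ are $C^2$ with constant Hessian ranks at most $d$, and on which $\Phi$ and $\partial_y\Phi$ have constant signs. Both signs are positive, since $\Phi>0$ on a dense subset and $\Phi=0$ on $\Sigma$.

Over a smaller closed box, and for small $\epsilon$, the set $\{\Phi=\epsilon\}\cap O$ is therefore a graph $y=\chi_\epsilon(x)$. These functions form a tame family converging to $\chi_0$. By Lemma 13(ii), after shrinking the box again, they converge uniformly together with two derivatives.

**Step 2: the curvature of $\Sigma$ has only real poles.** Fix $x$ in the interior of the box. Put $p_\epsilon=(x,\chi_\epsilon(x))$ and $p=(x,\chi_0(x))$. At $p_\epsilon$, let
$$K_\epsilon=\ker\nabla^2F^+\cap\ker\nabla^2F^-\cap\ker D\Phi.$$
This subspace has codimension at most $2d+1$. A bar will denote the $x$-component of a vector.

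Let $w\in K_\epsilon$. By Lemma 10, $\Phi$ and $D\Phi$ are constant along $p_\epsilon+tw$ while the line remains in $O$. The graph of $\chi_\epsilon$ over the closed box is a compact subset of $O$. So the line stays on this graph as long as $x+t\bar w$ stays in the box.

For $v,v'\in\ker D\Phi(p_\epsilon)$, implicit differentiation gives
$$D^2\chi_\epsilon(x+t\bar w)(\bar v,\bar v')=-\frac{D^2\Phi(p_\epsilon+tw)(v,v')}{\partial_y\Phi(p_\epsilon)}.$$
Here $\bar v,\bar v'$ are arbitrary. By Lemma 10(ii), this function of $t$ is a ratio of polynomials of degree at most $2d$. Its denominator is a product of two determinants $\det(I+tS)$ with $S$ symmetric, so it has only real zeros.

Let $\epsilon\to0$ along a sequence for which $K_\epsilon$ converges to a subspace $K_0$. For $w\in K_0$, choose $w_\epsilon\in K_\epsilon$ tending to $w$. The corresponding rational functions converge on a fixed interval of $t$.

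Scale their denominators to have coefficient vectors of norm one. Along a subsequence the denominators converge to a nonzero polynomial, which has only real zeros by Hurwitz's theorem. The numerators converge by interpolation. Therefore, for all $w\in K_0$ and all $\bar v,\bar v'$,
$$t\mapsto D^2\chi_0(x+t\bar w)(\bar v,\bar v')\ \text{ is rational and has no non-real pole.}\tag{3}$$

**Step 3: identify the poles.** With all quantities evaluated at $p$, let
$$K=\{w\in K_0:\ \rho w=0,\ \ g^\top B_w=0,\ \ B_w\mathcal D=0\}.$$
Its codimension is at most $2d+1+3m$.

Fix $w\in K$. Along $p+tw$, the quantities $\theta,\rho,g$ and $Dh$ are constant. Differentiate $Z(\theta(p),p)=0$ twice and use (2). For $v\in\ker\rho$ and any $v'$, this gives
$$D^2h(p+tw)(v,v')=g^\top B_v(I+tB_w)^{-1}\rho v'.\tag{4}$$
If $g^\top\rho v'=0$, then $v$ and $v'$ are both tangent to $\Sigma$. In that case (4) is a constant multiple of the function in (3), so it has no non-real pole. By linearity this also holds for complex $v'$.

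Suppose $B_w\alpha=\lambda\alpha$ with $\alpha\ne0$ and $\lambda$ non-real. Then $g^\top\alpha=0$, because $g^\top B_w=0$. Choose $v'$ with $\rho v'=\alpha$. Now (4) equals $g^\top B_v\alpha/(1+t\lambda)$, so $g^\top B_v\alpha=0$ for every $v\in\ker\rho$.

Thus the real and imaginary parts of $\alpha$ lie in $\mathcal D$. Then $B_w\alpha=0$, a contradiction. ∎

### C.5. Proof of Theorem 6

In each case we split the items into two groups, so that locally all correct items lie in the first group when $h>0$ and in the second when $h<0$. Let $\mathcal U^\pm$ be the preimages of the groups under the decoder. Definition 2 then gives $h\Phi>0$ wherever $h\ne0$ and the loss succeeds.

(i) Take $h=\theta_1-\theta_2$, with groups $\{1\}$ and $[n]\setminus\{1\}$. At $A=0$, the matrices $B_v$ range over all skew-symmetric maps, so $\mathcal D=\mathrm{span}(g)$. By semicontinuity of rank, $\dim\mathcal D\le1$ nearby.

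Since $\theta$ is a submersion at $0$, there are points arbitrarily close to $0$ with $\theta_1=\theta_2>\theta_j$ for all $j>2$. Apply Theorem 14 at such a point. Lemma 12(ii) forces $K=0$. So $2d+3(n-1)+1\ge\binom n2$, which is the stated bound.

(ii) Let $S=[s]$, with $s$ the largest odd integer at most $n$. Every lottery that is positive exactly on $S$ occurs in $\Omega_S$. Choose one whose largest entries are exactly the first two. Use the coordinates of Lemma 12(iii), with $h$ and the groups as in (i).

Here $B_v=EA'^{-1}$ with $E$ an arbitrary skew-symmetric matrix, so $\mathcal D=\mathrm{span}(A'g)$. Theorem 14 and Lemma 12(iii) give $2d+3(s-1)+1\ge(s^2-1)/4$.

(iii) We may assume $n\ge4$. Let $m=\lfloor n/2\rfloor-1$, take two groups of $m+1$ items, and consider
$$A=\begin{pmatrix}0&C\\-C^\top&0\end{pmatrix},\qquad C=\begin{pmatrix}C'&b\\c^\top&c_0\end{pmatrix}.$$
If $n$ is odd, add an item that loses to all others by margin $\frac12$. It lies in the support of no maximal lottery.

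Start from $C=\frac12\big(I-\frac1{m+1}\mathbf 1\mathbf 1^\top\big)$. Keep its last row fixed and let $p=(C',b)$ vary nearby. Put $\theta=-C'^{-1}b$ and $h=c^\top\theta+c_0$. The vectors $x=(\theta,1)$ and $x'=(-C'^{-\top}c,1)$ are positive near the starting point, and
$$Cx=C^\top x'=h\,e_{m+1},\qquad \det C=h\det C'.$$

A maximal lottery $(\alpha,\beta)$ satisfies $C\beta\le0$ and $C^\top\alpha\ge0$. If $h>0$, then $x'^\top C\beta=h\beta_{m+1}\ge0$. This forces $C\beta=0$ and hence $\beta=0$. In the same way, $h<0$ forces $\alpha=0$.

For $Z=C'\theta+b$, the matrices $B_w$ with $w\in\ker\rho$ range over all $m\times m$ matrices. Hence $\mathcal D=0$, and $K$ meets $\{w\in\ker\rho:B_w\text{ is skew-symmetric}\}$ trivially. Theorem 14 gives $2d+3m+1\ge m+\binom m2$. The claim follows. ∎

### C.6. Auxiliary Results Needed for Proof of Theorem 8

Identify $A$ with its $N$ entries above the diagonal, and let $\mathbb B$ be the closed Euclidean unit ball. A *$d$-query algorithm* adaptively reads the exact values of at most $d$ linear functionals of $A\in\mathbb B$ and outputs a lottery. Its error is its worst-case exploitability.

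**Lemma 15.** For every $d$ and $\eta\in(0,1)$ there is $\delta>0$ with the following property. If an $\varepsilon$-accurate convex loss of dimension $d$ exists, then some $d$-query algorithm has error at most $\varepsilon/\delta+(d+1)\eta$.

*Proof.* For $\|p\|<\frac12$ and $\kappa\ge0$, define
$$M(p,\kappa)=\{w:\ \|w\|\le\tfrac12,\ H_p(w)\le\kappa\}.$$
This set is compact, convex and symmetric, and $\frac12M(p,\kappa)\subseteq M(p,\kappa/2)$. We need two further properties.

**(a) $M(p,0)$ contains $W\cap\frac12\mathbb B$ for a subspace $W$ of codimension at most $d$.**

This is the flat argument of Ramaswamy and Agarwal (2016). Let $q_y(p)>0$ be the probability of outcome $y$, and let $\psi_y^*$ be the conjugate of $\psi(y,\cdot)$. The losses have a common domain, so Theorem 16.4 of Rockafellar (1970) gives vectors $v_y\in\mathbb R^d$ with
$$\sum_yq_y(p)v_y=0,\qquad F(p)=\sum_yq_y(p)\psi_y^*(v_y).$$
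Let $W=\{w:\sum_yq_y(p+w)v_y=0\}$. For $w\in W\cap\frac12\mathbb B$, the Fenchel inequality gives $F(p\pm w)\le\sum_yq_y(p\pm w)\psi_y^*(v_y)$. Adding the two inequalities gives $H_p(w)=0$.

**(b) If $z\in\frac18M(p,\kappa)$ and $\|p+z\|<\frac12$, then $\frac12M(p,\kappa)\subseteq M(p+z,\kappa)\subseteq2M(p,\kappa)$.**

Subtract a supporting affine function, so that $F\ge0=F(p)$. For $z_0,w\in M(p,\kappa)$, convexity gives
$$F(p+z_0/4\pm w/2)\le\tfrac14F(p+z_0)+\tfrac12F(p\pm w).$$
Hence $H_{p+z_0/4}(w/2)\le\kappa$. This proves the first inclusion, even for $z\in\frac14M(p,\kappa)$. It also gives $-z\in\frac14M(p+z,\kappa)$. Exchanging the two points proves the second inclusion.

**The algorithm.** Put $a=\delta A$ and $c_i=2^{i-d-3}$. After $i$ queries, let $L$ be their common kernel, and let a subscript $L$ denote orthogonal projection onto it. We maintain $p$ and $\kappa$, determined by the answers so far, such that
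$$\|p-(a-a_L)\|\le i\eta\delta,\qquad L\cap\delta\mathbb B\subseteq c_iM(p,\kappa)+\eta\delta\mathbb B.\tag{5}$$
Initially $p=0$, and $\kappa$ is large enough that $M(p,\kappa)=\frac12\mathbb B$. Then (5) holds if $\delta\le c_0/2$. This bound on $\delta$ also keeps $\|p\|<\frac12$ throughout.

In each step, first lower $\kappa$ to the least value for which the inclusion in (5) holds. This value exists by compactness. If it is zero, stop.

Otherwise the inclusion fails with $\frac12M(p,\kappa)$ in place of $M(p,\kappa)$. Separation gives a unit vector $\phi$ with
$$\delta\|\phi_L\|>\tfrac{c_i}2\max_{w\in M(p,\kappa)}\langle\phi,w\rangle+\eta\delta.\tag{6}$$
Query $\phi$, and let $L'=L\cap\phi^\perp$. The vector $a_L-a_{L'}$ is now known, and it lies in $L\cap\delta\mathbb B$. Choose $z\in c_iM(p,\kappa)$ within $\eta\delta$ of it. Replace $p$ by $p+z$ and $L$ by $L'$. By (b), (5) holds for $i+1$.

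**The number of queries.** Suppose the procedure selects $d+1$ vectors $\phi_1,\dots,\phi_{d+1}$. By (6), each is at distance more than $\eta$ from the span of its predecessors. So every unit vector in their span has coefficients of total absolute value at most some constant $C(d,\eta)$.

By (6), when $\phi_j$ is selected, its maximum on $M(p,\kappa)$ is at most $2^{d+4}\delta$. Lowering $\kappa$ does not increase this maximum, and by (b) each move at most doubles it. So when $\phi_{d+1}$ is selected, all these maxima are at most $2^{2d+4}\delta$.

By (a), the span contains a unit vector $w$ with $w/2\in M(p,\kappa)$. Thus
$$\tfrac12=\langle w,w/2\rangle\le C(d,\eta)\,2^{2d+4}\delta.$$
This is false once $\delta$ is small enough, depending only on $d$ and $\eta$. So the procedure stops within $d$ queries.

**The error.** At the final $p$, output a limit point of the decoded lotteries along a minimizing sequence. By (1), its exploitability is at most $\varepsilon$ at every point of $p+M(p,0)$. By (5), one such point is within $(d+1)\eta\delta$ of $a$. Exploitability is $1$-Lipschitz and positively homogeneous in the matrix, so dividing by $\delta$ proves the claim. ∎

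**Lemma 16.** Let $s$ be as in Theorem 8. If $d<(s^2-1)/4$, the errors of $d$-query algorithms have a positive infimum.

*Proof.* Suppose every error $\epsilon>0$ is achievable. We may assume that exactly $d$ orthonormal queries are made.

The condition that a partial transcript can be continued to guarantee error $\epsilon$ is a first-order statement about real numbers, and so is semialgebraic. By tame selection, we can choose the algorithms so that the query matrix $Q_\epsilon(A)\in\mathbb R^{d\times N}$ and the output $x_\epsilon(A)$ are semialgebraic in $(A,\epsilon)$.

Take a box in $\Omega_S\cap\mathbb B$ with $|S|=s$. There $x_\epsilon$ converges pointwise to the unique maximal lottery $x$. By Lemma 13, we may assume that $Q_\epsilon$ is $C^1$ on the box for all small $\epsilon$, and that $x_\epsilon\to x$ uniformly together with first derivatives.

Fix $A$ in the box and $w\in\ker Q_\epsilon(A)$. We drop the subscript from $Q_\epsilon$, and write $Q_j$ for its $j$th row. For small $t$ and $A'$ near $A$, the map
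$$A'\mapsto A'+t\big(I-Q(A')^\top Q(A')\big)w$$
preserves all answers, and hence the output. Differentiating at $A$ gives
$$Dx_\epsilon(A+tw)(I+tT)=Dx_\epsilon(A),\qquad Tv=-Q^\top(DQ[v])\,w.$$

The $j$th query depends only on earlier answers. So if $Q_iv=0$ for all $i<j$, then $DQ_i[v]=0$, and thus $Q_iTv=0$, for all $i\le j$. Similarly, $Qv=0$ implies $Tv=0$. Hence $T^{d+1}=0$, and $Dx_\epsilon(A+tw)$ is a polynomial in $t$ of degree at most $d$.

Let $\epsilon\to0$ along a sequence for which $\ker Q_\epsilon(A)$ converges to a subspace $K$, of codimension $d$. For $w\in K$ and small $t$, the lottery $x(A+tw)$ is constant and $Dx(A+tw)$ is a polynomial in $t$. The same then holds for the coordinates $\theta$ of Lemma 12(iii).

Thus $K\subseteq\ker\rho$. By (2) and surjectivity of $\rho$, the matrix $(I+tB_w)^{-1}$ is a polynomial in $t$, so every eigenvalue of $B_w$ is zero. Lemma 12(iii) now gives $d\ge(s^2-1)/4$, a contradiction. ∎

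### C.7. Proof of Theorem 8

Let $d$ be the largest integer below $(s^2-1)/4$, and let $\epsilon_*>0$ be the infimum in Lemma 16. Put $\eta=\epsilon_*/(4(d+1))$, take $\delta$ from Lemma 15, and set $\varepsilon_n=\delta\epsilon_*/4$. These quantities depend only on $n$.

An $\varepsilon_n$-accurate convex loss of dimension at most $d$ would give a $d$-query algorithm with error at most $\epsilon_*/2$. This contradicts the definition of $\epsilon_*$. ∎
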